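# Worst-Case Duality Gap of Label Decompositions in Discrete MRFs with Selfish Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study how far the lower bound of Graph Preserving Label Decomposition (GPLD) can be raised by using stronger subproblems. We shift every potential to have minimum zero and measure the duality gap as a fraction of the mean energy. For Potts potentials of arbitrary signs with arbitrary unary terms, the worst-case gap of GPLD is 1. We prove that solving the binary subproblems exactly lowers it to $1/2+o(1)$ as the number $P$ of labels grows. We then construct graphs on which the gap stays at least $1/2-o(1)$ for every decomposition whose subproblems see the whole graph but only $o(P)$ labels each. A linear number of labels does lower the constant. For repulsive selfish potentials with label-dependent weights, the worst-case gap remains $1-o(1)$ even with $\delta P$ labels per subproblem, for an absolute constant $\delta>0$.

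## 1 Introduction

Lower bounds for MAP-inference in Markov random fields (MRFs) are usually obtained by splitting the energy into subproblems. Stronger subproblems cost more, so it is useful to know how much they can add to the bound.

Consider a graph $(\mathcal V,\mathcal E)$, labels $t_j\in[P]=\{1,\dots,P\}$ with $P\ge2$, and the problem

$$E(t)=\sum_{j\in\mathcal V}\theta_j(t_j)+\sum_{(i,j)\in\mathcal E}\theta_{ij}(t_i,t_j)\to\min_t. \tag{1}$$

A pairwise potential is *selfish* if $\theta_{ij}(p,p')=C_{ij,p}[p=p']$ up to an additive constant. It is a *Potts* potential if $C_{ij,p}=C_{ij}$, where $C_{ij}$ may have either sign. We choose the additive constants so that every unary and pairwise potential has minimum zero. Let $E^*$ be the minimum of $E$ and let $\bar E>0$ be its mean over all labelings. The *relative gap* of a lower bound $L$ is $(E^*-L)/\bar E$. The trivial bound $L=0$ has relative gap at most 1.

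For attractive selfish potentials, Osokin, Vetrov and Kolmogorov [11] split (1) into one binary subproblem per label; see also [10]. The GPLD method of Vetrov and Osokin [15] allows both signs and relaxes the subproblems by quadratic pseudo-Boolean optimization (QPBO). For Potts energies it attains the standard LP bound. Its worst-case relative gap is 1: on a large complete graph with $C_{ij}=1$ the bound is zero and $E^*/\bar E$ is close to 1. Vetrov and Osokin suggest tightening the subproblems by probing [12]. Exactly solved planar binary subproblems were used by Yarkony et al. [17].

Related relaxations appear in approximation algorithms. The rounding of Kleinberg and Tardos [8], also used for the cluster LP [2], controls attractive edges. For repulsive edges, the semidefinite rounding of Frieze and Jerrum [5] improves on a random labeling by a factor $1-\Theta(\log P/P)$ when the relaxation has value zero; see also [9]. The Dirichlet mechanism of Harris et al. [7] halves the collision probability of two nodes with infinitesimal marginals in a prescribed group of total mass one. Sherali–Adams lower bounds such as [3] concern subproblems on few nodes, and so do not cover a subproblem that contains the whole graph.

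In this paper we determine the asymptotic worst-case limit of such tightening. For Potts energies, exact binary subproblems give relative gap at most $1/2+o(1)$. The constant cannot be improved by any decomposition with $o(P)$ labels per subproblem, however the subproblems overlap and whatever multipliers couple them. The threshold $o(P)$ is exact. With label-dependent weights, such decompositions are asymptotically no better in the worst case than the trivial bound. These results concern the values of the bounds, since the exact subproblems are NP-hard in general.

Section 2 defines the decompositions and proves the upper bounds on the gap. Section 3 gives the matching construction. Section 4 treats label-dependent weights and discusses the results.

## 2 Label Decomposition with Exact Subproblems

### 2.1 Decompositions of order $r$

The *class* of label $p$ is $S_p(t)=\{j:t_j=p\}$. A selfish energy has the form $E(t)=c_0+\sum_pE_p(S_p(t))$, where

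$$E_p(S)=\sum_{j\in S}\theta_j(p)+\sum_{(i,j)\in\mathcal E:\ i,j\in S}C_{ij,p}.$$

Label decomposition with exact subproblems [15, eq. (6)] gives the bound

$$L_{\rm ex}=c_0+\max_\lambda\Big\{\sum_p\min_{S\subseteq\mathcal V}\Big(E_p(S)+\sum_{j\in S}\lambda_j\Big)-\sum_j\lambda_j\Big\}. \tag{2}$$

Replacing the inner minima by lower bounds, from QPBO, probing or any other method, gives at most $L_{\rm ex}$.

A *fractional partition* is a family of distributions $\mu_1,\dots,\mu_P$ on subsets of $\mathcal V$ whose marginals $y_{jp}=\mu_p\{S:j\in S\}$ satisfy $\sum_py_{jp}=1$. Put $x_{ij}=\sum_p\mu_p\{S:i,j\in S\}\in[0,1]$. By LP duality, for a Potts energy $L_{\rm ex}$ is the minimum over fractional partitions of

$$\sum_{j,p}\theta_j(p)y_{jp}+\sum_{C_{ij}>0}C_{ij}x_{ij}+\sum_{C_{ij}<0}|C_{ij}|(1-x_{ij}). \tag{3}$$

Substituting $y_{jp}=x_{ij}=1/P$ in (3) gives $\bar E$.

We also consider a much larger family of bounds. Call a function of $t$ *$r$-local* if it is determined by the classes of $r$ fixed labels together with the labels of at most $r$ fixed nodes. A *decomposition of order $r$* is any identity $E=\sum_\nu F_\nu$, valid for all labelings, in which every $F_\nu$ is $r$-local. Let $L_r$ be the largest value of $\sum_\nu\min F_\nu$ over such identities. Then

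$$L_{\rm ex}\le L_1\le L_2\le\dots\le L_P=E^*.$$

The definition allows overlapping groups of labels, Sherali–Adams subproblems on $r$ nodes, and multipliers $\lambda_j$ that are arbitrary functions of $r-1$ classes. LP duality gives

$$L_r=\min_\Psi\Psi(E), \tag{4}$$

where $\Psi$ ranges over linear functionals that satisfy $\Psi(1)=1$ and are nonnegative on nonnegative $r$-local functions.

### 2.2 Rounding of fractional partitions

**Lemma 1** *There are positive numbers $\varepsilon_P\to0$ with the following property. For every fractional partition there is a random labeling such that $t_j=p$ almost surely whenever $y_{jp}=1$, and for all $i\ne j$*

$$x_{ij}-\frac15\le\Pr[t_i=t_j]\le x_{ij}+\frac{1-x_{ij}}{2P}+\frac{\varepsilon_P}{P}. \tag{5}$$

*Proof.* We split the nodes into pieces as in [8], and then pack the pieces into labels so that two large pieces avoid each other.

We use one classical fact. Break a uniformly random fraction off a stick of length $\ell$, and repeat forever on the remainder. The lengths of the fragments have intensity $[u<\ell]\,du/u$, and ordered pairs of distinct fragments have intensity $[u+v<\ell]\,du\,dv/(uv)$. These are the first two correlation functions of the Poisson–Dirichlet law with parameter 1 [16].

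*Pieces.* For every label $p$ take an independent Poisson process of *heights* in $(0,1)$ with intensity $du/u$. Each of its points has *source* $p$ and carries an independent sample from $\mu_p$. Every node joins the highest point whose set contains it.

The points containing a given node have total intensity $du/u$, so the height that it joins is uniform. Fix $i\neq j$ and write $x=x_{ij}$. The two nodes join the same point with probability
$$\frac{x}{2-x}\ge x-(3-2\sqrt2)\ge x-\frac15.$$
Each node will inherit the label of its point, so this proves the left inequality in (5).

They join distinct points at heights $u>v$ with density
$$\frac{1-x}{u}\cdot u^{2-x}\cdot\frac vu\cdot\frac1v=(1-x)u^{-x}.$$
Hence, on the event that the points are distinct, the two heights have density at least $1-x$ throughout $(0,1)^2$.

*Labels.* The highest point of source $p$ is its *leader* and receives label $p$. This gives the first assertion of the lemma. The height $U_p$ of the leader is uniform. All other points are *followers*. Break a stick of length $1-U_p$, independently for each $p$, and call its fragments the *slots owned by $p$*. The followers of $p$ and the slots of $p$ have the same intensity $(1-u)\,du/u$.

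Fix an integer $H\ge2$, put $h=1/H$, and let $\hat u=h\lfloor u/h\rfloor$. For a cell $I=[a,a+h)$ with $a\in\{h,2h,\dots,1-h\}$, set
$$\kappa_I=\int_I\frac{du}{u},\qquad D_I=P(1-a)\kappa_I.$$
To the slots with lengths in $I$ add the fewest dummy slots that make their number at least $D_I+1$ and at least the number of followers in $I$. Map these followers to these slots by a uniformly random injection, independently for each cell.

A follower is *free* if its height is below $h$, if its slot is a dummy, or if its slot is owned by its own source. Free followers receive independent uniform labels. Every other follower receives the label that owns its slot.

*Estimates given the points.* Condition on all the Poisson points. By the first intensity formula, a follower of height $v\ge h$ is mapped to a slot of $p$ with probability at most

$$\frac{[U_p+\hat v<1]}{P(1-\hat v)}. \tag{6}$$

Two followers in cells $I,I'$ are mapped to two prescribed slots with probability at most $1/(D_ID_{I'})$, also when $I=I'$. Let $\mathcal G$ be the event that $|\{p:U_p<a\}|\le(1+h)aP$ for every multiple $a$ of $h$ in $[0,1]$. By Hoeffding's inequality it fails with probability $o(1/P)$. On $\mathcal G$, the second intensity formula shows that two followers of heights $u,v\ge h$ get slots with a common owner with probability at most

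$$\frac{1+h}{P}\cdot\frac{(1-\hat u-\hat v)_+}{(1-\hat u)(1-\hat v)}. \tag{7}$$

*Free points.* The numbers of followers and of genuine slots in $I$ are each a sum of $P$ i.i.d. variables. Their laws do not depend on the fractional partition, and their common mean lies between $(1-a-h)\kappa_I$ and $(1-a)\kappa_I$. So the fraction of dummies in $I$ converges in probability to a number at most $h/(1-a)$. By (6), a follower gets a slot of its own source with probability at most $H/P$. A given node therefore joins a free point with probability at most

$$h+\sum_a h\cdot\frac h{1-a}+o(1)\le h(2+\ln H)+o(1). \tag{8}$$

*Collisions.* Let $\mathcal A$ be the event that $\mathcal G$ holds and that $i,j$ join distinct, non-free points with the same label. Condition on $i,j$ joining distinct points with given heights $u,v$, sources and sets. We claim that $\mathcal A$ then has probability at most

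$$\frac{1+h}{P}\,[\hat u+\hat v<1]. \tag{9}$$

If the sources coincide, $\mathcal A$ requires both points to be followers. Then (7) gives (9).

Suppose the sources differ. By the Mecke formula, the remaining points form independent Poisson processes, restricted to points that would displace neither choice. So the two points are followers independently, with probabilities $f\le1-u$ and $g\le1-v$. Two leaders never have the same label. By (6) and (7), the probability of $\mathcal A$ is at most (9) multiplied by

$$\frac{(1-f)g}{1-\hat v}+\frac{f(1-g)}{1-\hat u}+\frac{fg(1-\hat u-\hat v)}{(1-\hat u)(1-\hat v)}=1-\Big(1-\frac f{1-\hat u}\Big)\Big(1-\frac g{1-\hat v}\Big)\le1.$$

This proves the claim.

The region $\hat u+\hat v<1$ has area $(1+h)/2$. By the density bound, the probability that the points are distinct and $\mathcal A$ fails is at least $(1-x)\big(1-(1+h)^2/(2P)\big)$. On that event the labels can agree only if $\mathcal G$ fails or one of the points is free. A free point agrees with any other point with probability $1/P$. Using (8), we obtain

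$$\Pr[t_i=t_j]\le x+\frac{(1-x)(1+h)^2}{2P}+\frac{2h(2+\ln H)+o(1)}{P}.$$

For fixed $H$ the $o(1)$ term is uniform over fractional partitions. Letting $H$ grow sufficiently slowly with $P$ proves (5). ∎

### 2.3 Upper bounds on the duality gap

**Theorem 1** *Every Potts energy satisfies $E^*-L_{\rm ex}\le(\frac12+\varepsilon_P)\bar E$. If the unary potentials vanish, then $E^*-L_{\rm ex}\le\frac{P}{2P-1}\bar E$ for every $P\ge2$.*

*Proof.* Take a minimizer of (3). For each label $p$ add a *terminal* node $p^*$ to every set drawn from $\mu_p$, so that $x_{jp^*}=y_{jp}$. Lemma 1 gives $p^*$ the label $p$, and hence
$$\Pr[t_j=p]\le y_{jp}+(\tfrac12+\varepsilon_P)/P.$$
The same additive error bounds the loss on a repulsive edge. On an attractive edge the error is at most $\frac15\le\frac12(1-\frac1P)$. Summing with the nonnegative coefficients of (3) proves the first statement.

Without unary terms the packing can be made exact. Put $\eta=1/P$. At each step $s=0,1,\dots$ draw a set from $\frac1P\sum_p\mu_p$, and let each node join the first set containing it. A node joins step $s$ with probability $m_s=\eta(1-\eta)^s$.

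Give each label capacity $\eta$, and assign step $s$ deterministically to a label with unused capacity at least $m_s$. Such a label exists, since the total unused capacity is $Pm_s$. As $\sum_sm_s=1$, every label is filled exactly.

For $s<s'$, nodes $i$ and $j$ join steps $s$ and $s'$ with probability at least $(1-x_{ij})\pi_{ss'}$, where
$$\pi_{ss'}=\eta^2(1-2\eta)^s(1-\eta)^{s'-s-1}\le\frac{m_sm_{s'}}{1-\eta},\qquad 2\sum_{s<s'}\pi_{ss'}=1.$$
The sum of $2\pi_{ss'}$ over pairs of steps with the same label is at most
$$\frac{P\eta^2-\sum_sm_s^2}{1-\eta}=\frac1{2P-1}.$$
Hence $\Pr[t_i=t_j]\le x_{ij}+1/(2P-1)$. Attractive edges again lose at most $\frac15\le\frac{P}{2P-1}(1-\frac1P)$, and the second statement follows. ∎

**Theorem 2** *Fix $\alpha\in(0,1)$ and let $r=\lceil\alpha P\rceil$. Uniformly over Potts energies, $E^*-L_r\le\big(\frac{1-\alpha}2+o(1)\big)\bar E$ as $P\to\infty$.*

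*Proof.* Let $\Psi$ attain (4), add terminals with fixed labels, and put $x_{ij}=\Psi([t_i=t_j])\in[0,1]$. The functional defines consistent probability distributions on the classes of any $r$ labels.

Choose a uniformly random set $R$ of $r-1$ labels and sample their classes. Consider the conditional distributions of each of the other $P'=P-r+1$ classes. They form a fractional partition of the remaining nodes. To see this, multiply the identity $\sum_p[t_j=p]=1$ by the indicator of the sample and apply $\Psi$. Let $x'_{ij}$ be the pair values of this fractional partition, and round it by Lemma 1.

Both $i$ and $j$ remain with probability
$$x_{ij}\frac{P'}P+(1-x_{ij})\frac{P'(P'-1)}{P(P-1)}\le\frac{P'}P.$$
The expectation of $[\text{both remain}](1-x'_{ij})$ equals the second summand, which is at most $(P'/P)^2$. The expectation of $[\text{same sampled class}]+[\text{both remain}]\,x'_{ij}$ equals $x_{ij}$. Averaging (5) therefore gives

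$$x_{ij}-\frac{P'}{5P}\le\Pr[t_i=t_j]\le x_{ij}+\frac1P\Big(\frac{P'}{2P}+\varepsilon_{P'}\Big).$$

We conclude as in Theorem 1. ∎

## 3 Lower bound for Potts potentials

We need a graph that looks $P$-colorable to every small group of labels, but in which no labeling does much better than the rounding above.

### 3.1 A locally consistent linear system

Fix an integer $k\ge2$, put $d=3k^5$, and take a prime $q>2^{3k}k^{24}$. Consider $M$ *sites*, with $k\mid M$, and $d$ partitions of the sites into *blocks* of size $k$. Blocks of different partitions count as different, so there are $Md/k$ blocks. Let $b(s,a)$ be the block containing site $s$ in partition $a\in[d]$.

Each block $b$ has a variable $X_b\in\mathbb F_q$. Given shifts $\omega_{s,a}\in\mathbb F_q$, a *state* $\xi\in\mathbb F_q^2$ of site $s$ *proposes* the value $\xi_0+a\xi_1+\omega_{s,a}$ for block $b(s,a)$. A site is *satisfied* by $X$ if one of its states, necessarily unique, agrees with all $d$ of its variables.

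**Lemma 2** *There is $\gamma=\gamma(k)>0$ such that, for all large $M$ divisible by $k$, the partitions and shifts can be chosen with the following properties.*

*(a) If at most $k^3$ states are chosen at each site, then at most a $1/k$ fraction of the blocks receive the same proposal from two different sites.*

*(b) There is a linear functional $\Phi$ on functions of $X$, with $\Phi(1)=1$, that is nonnegative on nonnegative functions of at most $\gamma M$ variables. It vanishes on every function of a site's variables that is zero whenever the site is satisfied.*

*Proof.* Part (b) follows the method of [6, 13, 14]. Choose the partitions independently and uniformly. Define the *excess* of a set $R$ of sites as $\sum_b(|b\cap R|-1)_+$.

Let $|R|=\rho\le M/(2k)$, and reveal the $d\rho$ positions of its sites one at a time. Each falls into an already occupied block with conditional probability at most $2k\rho/M$. So the probability that some set of size $\rho$ has excess above $5\rho/4$ is at most
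$$(eM/\rho)^\rho\,2^{d\rho}\,(2k\rho/M)^{5\rho/4}.$$
For small $\gamma$ this is at most $3^{-\rho}$ whenever $\rho\le4\gamma M$. We can therefore fix partitions in which every set $R$ of at most $4\gamma M$ sites has excess at most $5|R|/4$.

Now choose the shifts uniformly. There are $q^{2k^3M}$ ways to list $k^3$ states at every site. For a fixed list, each block receives a common proposal from two sites with probability at most $k^8/q$, independently of the other blocks. A $1/k$ fraction of the $3k^4M$ blocks is $3k^3M$ blocks. So (a) fails with probability at most
$$q^{2k^3M}\,2^{3k^4M}\,(k^8/q)^{3k^3M}<1.$$
Fix shifts for which (a) holds.

Call an array $w=(w_{s,a})$ over $\mathbb F_q$ a *check* if $\sum_aw_{s,a}=\sum_aa\,w_{s,a}=0$ for every $s$. Its equation is
$$\sum_{s,a}w_{s,a}\big(X_{b(s,a)}-\omega_{s,a}\big)=0.$$
A site is satisfied exactly when the equations of all checks supported on its row hold.

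Let $|w|$ be the number of nonzero rows. Each of them has at least three nonzero entries, since $q>d$. Suppose $|w|\le4\gamma M$. The number of entries of these rows whose block is shared with another such row is at most twice the excess, hence at most $5|w|/2$. Thus the equation involves at least $|w|/2$ variables.

For a set $J$ of at most $\gamma M$ variables, let $W_J$ consist of the checks with $|w|\le4\gamma M$ whose equations involve only variables of $J$. Each has $|w|\le2\gamma M$, so $W_J$ is a linear space. No nonzero member has zero linear part, so its equations are consistent. Let $\nu_J$ be the uniform distribution on their solutions.

If $J'\subseteq J$, the affine relations that these solutions satisfy on $J'$ are exactly the equations of $W_{J'}$. Hence $\nu_{J'}$ is a marginal of $\nu_J$. Define $\Phi$ on a Fourier character with support $J$ as its $\nu_J$-expectation when $|J|\le\gamma M$, and as zero otherwise. Then $\Phi$ agrees with the $\nu_J$-expectation on all functions of $J$. This proves (b) once $\gamma M\ge d$. ∎

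### 3.2 Construction of the graph

Put $m=q^2$ and $K=k^2m^2$. Given a large $P$, let $M$ be the largest multiple of $k$ with $N:=MK\le P$, and take the system of Lemma 2. Note that $N/P\to1$.

A *node* is a triple $(b,g,c)$ consisting of a block $b$, a map $g:\mathbb F_q\to b$, and a map $c:b\times\mathbb F_q^2\to[K]$. The number of nodes is $n=\Theta_k(P)$. We measure sets of nodes by their fraction of $n$. For each site $s$, state $\xi$ and index $l\in[K]$, define the *tile*

$$T_{s,\xi,l}=\{(b,g,c):\ s\in b,\ \ g(v)=s,\ \ c(s,\xi)=l\},$$

where $v$ is the value proposed for $b$ by state $\xi$ of $s$. The maps $g$ are the partition systems of Feige [4]; for hierarchy lower bounds for set cover, see also [1]. The maps $c$ make the tiles almost disjoint, which lets us express covering by pairwise potentials.

Directly from the definition:

- every tile has measure $1/N$;
- every node lies in exactly $m$ tiles, namely $q$ for each value $v$;
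- two distinct tiles intersect in measure at most $1/(NK)$.

The graph $G$ joins two nodes when no tile contains both.

**Lemma 3** *Any $\tau N$ tiles cover measure at most $1-e^{-\tau}+3/k$.*

*Proof.* Generate the component $c$ of a random node by restricting a uniformly random map $c:[M]\times\mathbb F_q^2\to[K]$. Call $(s,\xi)$ *chosen* if $T_{s,\xi,c(s,\xi)}$ is among the given tiles. If $\sigma M$ states are chosen, then $\mathbb E\sigma=\tau$. By Jensen's inequality it suffices to show that, given this map, the node is uncovered with probability at least $e^{-\sigma}-3/k$. We may assume $\sigma\le k$.

At most $M/k^2$ sites have more than $k^3$ chosen states, and they meet at most a $1/k$ fraction of the blocks. Discard these blocks. By Lemma 2(a), after discarding at most another $1/k$ fraction, each proposed value in each block comes from a single site.

Let $n_b$ be the number of chosen states at the sites of $b$. In a retained block, a random $g$ leaves the node uncovered with probability at least $(1-1/k)^{n_b}$. The mean of $n_b$ over all blocks is $k\sigma$. So the node is uncovered with probability at least
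$$(1-1/k)^{k\sigma}-\frac2k\ \ge\ e^{-\sigma}\Big(1-\frac{\sigma}{k-1}\Big)-\frac2k\ \ge\ e^{-\sigma}-\frac3k.\qquad∎$$

### 3.3 The duality gap of the construction

**Theorem 3** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. For all large $P$ there is a graph on $O_\varepsilon(P)$ nodes whose energy $E(t)=\sum_{(i,j)\in\mathcal E}[t_i=t_j]$ satisfies*

$$E^*\ge(\tfrac12-\varepsilon)\bar E,\qquad L_r=0\quad\text{for all }1\le r\le\delta P.$$

*Proof.* We use the graph $G$ with $k>9/\varepsilon$.

*The bound is zero.* Identify $N$ of the labels with the pairs $(s,l)\in[M]\times[K]$. Given $X$, define a labeling $t(X)$ as follows. For a node $(b,g,c)$ let $s=g(X_b)$. If $s$ is satisfied with state $\xi$, give the node the label $(s,c(s,\xi))$. Otherwise give it the label $(s,1)$.

The class of $(s,l)$ depends only on the $d$ variables of $s$. The label of a node depends on at most $kd$ variables. An $r$-local function of $t(X)$ therefore depends on at most $rd(k+1)$ variables. Put $\delta=\gamma/(2Kd(k+1))$. For $r\le\delta P$ and large $P$, the functional $\Psi(F)=\Phi(F(t(X)))$ is feasible in (4).

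When $s$ is satisfied, the class of $(s,l)$ is a tile and contains no edge. Lemma 2(b), applied to each label, gives $\Psi(E)=0$. Since $E$ is a sum of nonnegative 1-local functions, $L_r=0$.

*Every labeling is expensive.* Fix $t$. Let $a_p$ be the measure of class $p$, and let $\beta_{Tp}$ be the fraction of tile $T$ that has label $p$. Put
$$Q=\sum_pa_p^2\ge\frac1P,\qquad B=\frac1N\sum_{T,p}\beta_{Tp}^2=\mathbb E_j\sum_{T\ni j}\beta_{T,t_j},$$
where $j$ is a uniform node. Two independent uniform nodes have the same label with probability $Q$. They have the same label and share a tile with probability at most $B/N$. Hence

$$2E(t)/n^2\ge Q-B/N. \tag{10}$$

Nonnegative numbers $z_T$ satisfy
$$\sum_T z_T\le\max_T z_T+\Big(\sum_{T\ne T'}z_Tz_{T'}\Big)^{1/2},$$
because $(\sum z-\max z)^2\le(\sum z)^2-\sum z^2$. We apply this to the numbers $\beta_{T,t_j}$ with $T\ni j$. The small intersections of tiles give
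$$\mathbb E_j\sum_{\substack{T\ne T'\\ j\in T\cap T'}}\beta_{T,t_j}\beta_{T',t_j}\le\frac1{NK}\sum_p\Big(\sum_T\beta_{Tp}\Big)^2=\frac1{NK}\sum_p(mNa_p)^2=\frac{NQ}{k^2}.$$
By Jensen's inequality,

$$B\le\mathbb E_j\max_{T\ni j}\beta_{T,t_j}+\frac{\sqrt{NQ}}k. \tag{11}$$

Let $\tau(\lambda)N$ be the number of tiles with $\max_p\beta_{Tp}>\lambda$. Then $\int_0^12\lambda\tau(\lambda)\,d\lambda\le B$. Lemma 3 and the tangent inequality $1-e^{-\tau}\le\lambda\tau+1-\lambda+\lambda\ln\lambda$ give

$$\mathbb E_j\max_{T\ni j}\beta_{T,t_j}\le\int_0^1\big(1-e^{-\tau(\lambda)}\big)\,d\lambda+\frac3k\le\frac B2+\frac14+\frac3k.$$

Substitute this in (11) and use $2\sqrt{NQ}\le1+NQ$. We obtain $B\le\frac12+\frac7k+\frac{NQ}k$. By (10),

$$\frac{2N}{n^2}E(t)\ge\Big(1-\frac1k\Big)\frac NP-\frac12-\frac7k=\frac12-\frac8k-o(1).$$

Finally, $\bar E=|\mathcal E|/P\le n^2/(2N)$. ∎

Theorems 1–3 and the monotonicity of $L_r$ give the threshold announced in the introduction.

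**Corollary 1** *Let $1\le r(P)\le P$. The supremum of the relative gap of $L_{r(P)}$ over Potts energies with $P$ labels tends to $1/2$ if and only if $r(P)=o(P)$.*

## 4 Label-dependent potentials and discussion

The rounding in Section 2 moves a set proposed by one label to another label. For Potts potentials this does not change the pairwise cost inside the set. For general selfish potentials it does, and the improvement disappears.

**Theorem 4** *There is an absolute constant $\delta>0$ with the following property. For all large $P$ there is a selfish energy with zero unary terms and all $C_{ij,p}\ge0$ such that $E^*\ge(1-o(1))\bar E$, while $L_r=0$ for all $1\le r\le\delta P$.*

*Proof.* Take $G$ with $k=20$, and write $i\sim j$ for adjacency in $G$.

We first show that an independent set $I$ not contained in a tile has measure at most $m^2/(NK)=1/(k^2N)$. Fix $j\in I$, and for each tile $T\ni j$ choose $j_T\in I\setminus T$. Every member of $I$ lies in some tile $T\ni j$ and in some tile $T'\ni j_T$. Here $T'\ne T$, and there are $m^2$ such pairs, which gives the bound. Together with Lemma 3, this shows that for large $P$ any $\ell\le P$ independent sets cover measure at most

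$$\min\Big\{\frac\ell N,\ 1-e^{-P/N}+\frac3k+\frac{P}{k^2N}\Big\}\le\min\Big\{\frac\ell N,\frac45\Big\}. \tag{12}$$

Give node $j=(b,g,c)$ the list of labels $\mathcal K_j=b\times[K]$. Lists have bounded size. Each node of $G$ has at most $mn/N=O(1)$ non-neighbors.

Replace every node by $Z=P^2$ copies, and define the coefficients as follows.

- Between two copies of $j$, each label $p\notin\mathcal K_j$ has coefficient 1.
- Between copies of $i\sim j$, each label $p\in\mathcal K_i\cup\mathcal K_j$ has coefficient $P^{-1/2}$.

All other coefficients are zero. The second kind contributes $O(Z^2P^{-1/2})$ to the mean, so
$$\bar E=(1+o(1))\frac{nZ^2}{2P}=\Theta(Z^2).$$
Giving all copies of $j$ the label $t_j(X)\in\mathcal K_j$ shows, as in Theorem 3, that $L_r=0$ for $r\le\delta P$.

Take an optimal labeling, and let $\phi_{jp}$ be the fraction of copies of $j$ that have label $p$. Since $E^*\le\bar E$,

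$$\sum_i\sum_{p\in\mathcal K_i}\phi_{ip}\sum_{j\sim i}\phi_{jp}=O(P^{1/2}). \tag{13}$$

Put $A_p=\{i:p\in\mathcal K_i,\ \phi_{ip}\ge P^{-1/8}\}$ and $R=\{p:A_p\ne\emptyset\}$. By (13), the sets $A_p$ contain $O(P^{3/4})$ edges in total. Deleting $o(n)$ nodes makes them all independent. Let $U$ be the set of nodes outside every $A_p$, and let $u$ be its measure. By (12),
$$u\ge\max\{1-|R|/P,\ 1/5\}-o(1).$$

Choose $i_p\in A_p$ for each $p\in R$. For $j\in U$, let $F_j$ consist of the labels $p\notin\mathcal K_j$ such that $p\notin R$ or $j\not\sim i_p$. Lists and non-neighborhoods are bounded, so
$$|F_j|\le P-|R|+O(1)\le(u+o(1))P.$$
The total of $\phi_{jp}$ over $j\in U$ and $p\in\mathcal K_j$ is $O(nP^{-1/8})$. By (13), its total over $p\in R$ and $j\sim i_p$ is $O(P^{5/8})$. Therefore
$$\sum_{j\in U}\sum_{p\in F_j}\phi_{jp}\ge(u-o(1))n.$$

This sum has at most $un(u+o(1))P$ terms, and $u$ is bounded away from zero. By Cauchy–Schwarz, the squares of these terms sum to at least $(1-o(1))n/P$. The edges between copies of the same node thus cost at least
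$$(1-o(1))\frac{nZ^2}{2P}-\frac{nZ}2=(1-o(1))\bar E.\qquad∎$$

**Fractional colorings.** For the energy that counts monochromatic edges, $L_{\rm ex}=0$ exactly when the fractional chromatic number is at most $P$. By Theorem 1, every such graph has a $P$-coloring with at most $|\mathcal E|/(2P-1)$ monochromatic edges. Semidefinite rounding [5] gives $(1-o(1))|\mathcal E|/P$. By Theorem 3, the factor two that we gain is asymptotically optimal.

**Global constraints.** When $kK$ divides $P$, the functional in Theorem 3 satisfies $\Psi(|S_p|)=n/P$ for every label. Imposing equal class areas through Lagrange multipliers, as in [15], therefore leaves the bound at zero.

**Conclusion.** For Potts energies with many labels, tightening the binary subproblems of GPLD can halve the worst-case relative gap and can do no more. A further constant gain requires linearly many labels per subproblem. For general selfish potentials, $o(P)$ labels per subproblem give no constant gain. Our examples are dense and sharp only as $P\to\infty$. The exact gaps for fixed $P$ and for grids remain open.
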